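\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\nul}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}

\title{Undecidability of the laws of the Drazin inverse\\ and of the dual Moore--Penrose inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A law is an identity, without hypotheses, that holds for square matrices of every size. The laws of real matrices built from sums, products, transposes and Moore--Penrose inverses are known to be decidable. We prove that adding the Drazin inverse makes them undecidable. This happens already for identities in one matrix that contain no transpose and take the Drazin inverse of a single subexpression. Hence no sound effective proof system proves all these laws, and the size of a smallest counterexample has no computable bound. For dual matrices, where a law is required to hold whenever the inverses in it exist, sums, products and the Moore--Penrose inverse are enough: it is undecidable whether a valid real law in these operations remains valid. In contrast, laws in sums, products and Drazin inverses always carry over to dual matrices.
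\end{abstract}

\section{Introduction}

A dual matrix is an expression $\widehat A=A+\epsilon B$, where $A$ and $B$ are real matrices and $\epsilon$ is a scalar with $\epsilon^2=0$. Its transpose is $A^T+\epsilon B^T$. Dual matrices are a standard tool in kinematics, where the principle of transference of Kotelnikov and Study turns formulas over the real numbers into formulas over the dual numbers.

Generalized inverses are carried over to dual matrices through their defining equations. The \emph{dual Moore--Penrose generalized inverse} (DMPGI) $\widehat A^\dagger$ is the solution $\widehat X$ of
\[
\widehat A\widehat X\widehat A=\widehat A,\qquad \widehat X\widehat A\widehat X=\widehat X,\qquad (\widehat A\widehat X)^T=\widehat A\widehat X,\qquad (\widehat X\widehat A)^T=\widehat X\widehat A .
\]
The \emph{dual Drazin generalized inverse} (DDGI) $\widehat A^D$ is the solution of
\[
\widehat A^k\widehat X\widehat A=\widehat A^k,\qquad \widehat X\widehat A\widehat X=\widehat X,\qquad \widehat A\widehat X=\widehat X\widehat A,
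\]
where $k$ is the index of $A$. For $B=0$ these are the usual inverses $A^\dagger$ and $A^D$. In general each system has at most one solution, and it may have none \cite{UPF,Wang,KS,ZZ}.

Kumar and Shekhar \cite{KS} characterized the existence of the DDGI. They went on to study dual forms of the reverse-order, forward-order and absorption laws, of the DMP inverse, and of two matrix partial orders. As is usual in this subject, each law is treated separately. This suggests two questions. Is there a general procedure that tells whether a proposed law of generalized inverses is true? Is there one that tells whether a true real law survives the passage to dual matrices?

For identities without hypotheses, several positive answers to the first question are known. Rational identities, which use sums, products and ordinary inverses, are decidable by the work of Amitsur \cite{Amitsur} and Cohn \cite{Cohn}. Identities in products and Drazin inverses are decidable by a theorem announced by Zhil'tsov and proved by Mikhailova \cite{Mikhailova}. The result closest to ours is that identities in sums, products, transposes and Moore--Penrose inverses are decidable; Herrmann \cite{Herrmann} determined their complexity. Statements \emph{with} hypotheses behave differently. They are undecidable for matrices of unbounded size \cite{HTZ,KT}, although many can be proved automatically \cite{BHR}. For identities of matrices of one fixed size, see \cite{ADV}.

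We answer both questions in the negative. The main result, Theorem \ref{main}, says that it is undecidable whether an expression in one real matrix, formed with sums, products, Moore--Penrose inverses and the Drazin inverse of a single subexpression, vanishes for all square matrices. There are no hypotheses here, and every operation is defined everywhere. The same holds with sums, products, transposes and Drazin inverses. It also holds with sums, products and only the DMP inverse, or only the core-EP inverse. For dual matrices the boundary is crossed earlier. By Theorem \ref{dualmain}, it is undecidable whether a real law in sums, products and Moore--Penrose inverses holds for all dual matrices at which its inverses exist.

Two classical ideas are used. The first is to build expressions whose values satisfy prescribed relations automatically. Freese \cite{Freese} used it for modular lattices, and it also appears in \cite{Herrmann}. The second is the observability Gramian of control theory. Our key step is that one Drazin inverse can test, through this Gramian, a linear condition along a whole orbit $v,Av,A^2v,\dots$ of unbounded length. We make that orbit follow the run of a machine.

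Section \ref{prelim} fixes the terminology and collects the quoted results. Section \ref{orbits} proves the orbit test and encodes machines. Section \ref{real} treats real matrices, and Section \ref{dual} treats dual matrices.

\section{Preliminaries}\label{prelim}

This section contains the definitions and the known results that we need. We write $\ran(A)$ and $\nul(A)$ for the range and the null space. The following facts on $A\in\R^{n\times n}$ are standard \cite{CM}:
\[
\nul(A^D)=\nul(A^n),\qquad \ran(A^DA)=\ran(A^n),\qquad A^\dagger=(A^TA)^\dagger A^T .
\]
The matrices $AA^\dagger$ and $I-A^\dagger A$ are the orthogonal projectors onto $\ran(A)$ and $\nul(A)$. Both inverses commute with transposition, and they agree on symmetric matrices.

\begin{definition}
A \textbf{term} is an expression formed from variables and the constants $0$ and $I$ by the ring operations $+,-,\cdot$ and the unary operations $T$, $\dagger$ and $D$. It is evaluated by substituting square matrices of a common size for the variables. It is \textbf{defined} at given dual matrices if every DMPGI and DDGI that occurs in the evaluation exists.

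The equation $t=0$ is a \textbf{real law} if $t$ vanishes at all real matrices of all sizes. It is a \textbf{dual law} if $t$ vanishes at all dual matrices, of all sizes, at which it is defined.
\end{definition}

We often use the same letter for a term and for its value. The decidability result mentioned above reads as follows.

\begin{theorem}[{\cite[Section 7]{Herrmann}}]\label{herrmann}
There is an algorithm that decides, for a term $t$ without $D$, whether $t=0$ is a real law.
\end{theorem}

Wang obtained a criterion and a formula for the DMPGI.

\begin{theorem}[\cite{Wang}]\label{wang}
The DMPGI of $\widehat A=A+\epsilon B$ exists if and only if $(I-AA^\dagger)B(I-A^\dagger A)=0$. In that case
\[
\widehat A^\dagger=A^\dagger-\epsilon\bigl(A^\dagger BA^\dagger-(A^TA)^\dagger B^T(I-AA^\dagger)-(I-A^\dagger A)B^T(AA^T)^\dagger\bigr).
\]
\end{theorem}

\begin{lemma}\label{basic}
\begin{enumerate}
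\item[(i)] If a term is defined at some dual matrices, then the real part of its value is its value at their real parts.
\item[(ii)] $\widehat A^\dagger$ exists if and only if $\widehat A\widehat G\widehat A=\widehat A$ for some dual matrix $\widehat G$.
\item[(iii)] $(\epsilon B)^\dagger$ exists if and only if $B=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The real parts of the equations for $\widehat A^\dagger$ and $\widehat A^D$ are the equations for $A^\dagger$ and $A^D$. This gives (i) by induction on the term. If $\widehat G=G+\epsilon G'$ satisfies the equation in (ii), then $B=BGA+AG'A+AGB$, so the criterion of Theorem \ref{wang} holds. The converse is clear. Statement (iii) is the case $A=0$ of that criterion.
\end{proof}

\begin{definition}
A \textbf{two-counter machine} $\M$ has states $0,1,\dots,p$ with $p\ge1$, and two counters that hold nonnegative integers. A \textbf{configuration} is a vector $c=(c_0,c_1,c_2,c_3)$, where $c_0$ is the time, $c_1,c_2$ are the counters and $c_3$ is the state. Its \textbf{type} is $\theta=(q,\delta_1,\delta_2)$, where $q=c_3$ and $\delta_i=\min(c_i,1)$.

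For each type $\theta$ with $q<p$, the machine specifies a next state $q'$ and increments $d_1,d_2\in\{-1,0,1\}$, with $d_i\ge0$ if $\delta_i=0$. One step replaces $c$ by $c+d(\theta)$, where
\[
d(\theta)=(d_0(\theta),\dots,d_3(\theta))=(1,d_1,d_2,q'-q).
\]
The \textbf{run} on input $m$ is the sequence $c^{(0)}=(0,m,0,0),\,c^{(1)},\,c^{(2)},\dots$ obtained in this way. It \textbf{halts} when it reaches the state $p$.
\end{definition}

\begin{theorem}[{\cite[Chapter 14]{Minsky}}]\label{minsky}
There is a two-counter machine for which the set of inputs with a halting run is a complete recursively enumerable set. In particular, this set is undecidable.
\end{theorem}

\section{Testing an orbit with the Drazin inverse}\label{orbits}

This section supplies the two ingredients of the main theorem. The first turns a condition on every vector of an orbit into a single equation.

\begin{lemma}\label{gram}
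Let $A,S\in\R^{n\times n}$ with $S$ symmetric positive semidefinite, and let $v\in\R^n$. Then
\[
\begin{bmatrix} I-A^T&S\\0&A\end{bmatrix}^D\begin{bmatrix}0\\v\end{bmatrix}=0
\]
if and only if $A^nv=0$ and $SA^jv=0$ for all $j\ge0$.
\end{lemma}

\begin{proof}
A vector is annihilated by the Drazin inverse of a matrix exactly when it is annihilated by some power of that matrix. For $k\ge1$ we have
\begin{equation}\label{power}
\begin{bmatrix} I-A^T&S\\0&A\end{bmatrix}^k\begin{bmatrix}0\\v\end{bmatrix}
=\begin{bmatrix}\sum_{j=0}^{k-1}(I-A^T)^{k-1-j}SA^jv\\ A^kv\end{bmatrix}.
\end{equation}
So the stated conditions are sufficient.

Conversely, suppose that \eqref{power} vanishes for some $k$. Then $A^kv=0$, and hence $A^nv=0$. The span of $v,Av,\dots,A^{k-1}v$ is invariant under $A$, and $A$ is nilpotent on it. Let $L$ be the inverse of $I-A$ on this subspace. Taking the inner product of the upper block of \eqref{power} with $L^kv$ gives
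\begin{equation}\label{pair}
\sum_{j=0}^{k-1}(L^{j+1}v)^TSA^jv=0 .
\end{equation}
Put $u(s)=e^{sA}v=\sum_{i=0}^{k-1}s^iA^iv/i!$. By the binomial series,
\[
\int_0^\infty e^{-s}\,\frac{s^j}{j!}\,u(s)\,ds=\sum_{i=0}^{k-1}\binom{i+j}{j}A^iv=L^{j+1}v .
\]
Therefore \eqref{pair} says that
\[
\int_0^\infty e^{-s}\,u(s)^TSu(s)\,ds=0 .
\]
The integrand is continuous and nonnegative, so it vanishes. Since $S$ is positive semidefinite, $Su(s)=0$ for all $s\ge0$. Comparing coefficients gives $SA^jv=0$ for $j<k$. For $j\ge k$ we already have $A^jv=0$.
\end{proof}

\begin{example}
Let $A=\begin{bmatrix}0&0\\1&0\end{bmatrix}$, $S=\begin{bmatrix}0&0\\0&\alpha\end{bmatrix}$ with $\alpha\ge0$, and $v=(1,0)^T$. Then $Sv=0$ and $SAv=(0,\alpha)^T$. The product in Lemma \ref{gram} equals $\alpha(3,1,0,0)^T$. It detects the failure at the second vector of the orbit.
\end{example}

The second ingredient describes one step of a machine by linear conditions on a vector. Fix $\M$, and take eight variables $a,b,g_1,g_2,h_0,h_1,h_2,h_3$. For $i=1,2$ put
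\[
e_{i,0}=I-g_ih_i,\qquad e_{i,1}=g_ih_i .
\]
For each type $\theta=(q,\delta_1,\delta_2)$ with $q<p$ put
\[
\sigma_\theta=e_{1,\delta_1}\,e_{2,\delta_2}\prod_{0\le l\le p,\ l\ne q}(h_3-lI).
\]
Let $\Pol$ be the following finite set of noncommutative polynomials, where $\theta$ runs over these types:
\begin{align}
&e_{i,0}\,h_i &&(i=1,2),\label{r1}\\
&(ba-I)\,\sigma_\theta, &&\label{r2}\\
&\bigl(h_ia-ah_i-d_i(\theta)a\bigr)\sigma_\theta &&(i=0,1,2,3).\label{r3}
\end{align}
Let $\mathbf X=(A,B,G_1,G_2,H_0,\dots,H_3)$ be real matrices substituted for the variables. We say that a vector $u$ \emph{represents} a configuration $c$ if $u\ne0$ and $H_iu=c_iu$ for $i=0,1,2,3$.

\begin{lemma}\label{machine}
Let $c^{(0)},c^{(1)},\dots$ be the run of $\M$ on input $m$.
\begin{enumerate}
\item[(i)] Let $\mathbf X$ consist of real $n\times n$ matrices. Suppose that $v$ represents $c^{(0)}$ and that $f(\mathbf X)A^jv=0$ for all $f\in\Pol$ and $j\ge0$. Then the run halts after at most $n-1$ steps.
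\item[(ii)] Suppose that the run halts after $\tau$ steps. Then there are rational matrices $\mathbf X$ of size $\tau+1$ such that $A$ is nilpotent, $f(\mathbf X)=0$ for all $f\in\Pol$, and a standard basis vector represents $c^{(0)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show by induction that $A^jv$ represents $c^{(j)}$ for as long as the run lasts. Let $u=A^jv$ represent $c=c^{(j)}$, of type $\theta=(q,\delta_1,\delta_2)$ with $q<p$.

Let $i\in\{1,2\}$. If $c_i=0$, then $H_iu=0$, so $e_{i,0}u=u$. If $c_i\ne0$, then \eqref{r1} gives $c_i\,e_{i,0}u=0$, so $e_{i,1}u=u$. In both cases $e_{i,\delta_i}u=u$. Hence
\[
\sigma_\theta u=\prod_{l\ne q}(q-l)\,u,
\]
which is a nonzero multiple of $u$. Now \eqref{r2} gives $BAu=u$, so $Au\ne0$. Also \eqref{r3} gives $H_iAu=(c_i+d_i(\theta))Au$ for all $i$. Thus $Au$ represents $c^{(j+1)}$.

It follows that every time $j$ reached by the run is an eigenvalue of $H_0$. There are at most $n$ eigenvalues, which proves (i).

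(ii) Let $u_0,\dots,u_\tau$ be the standard basis. Define
\[
H_iu_j=c^{(j)}_iu_j,\qquad Au_j=u_{j+1}\ \ (j<\tau),\qquad Au_\tau=0,\qquad B=A^T,\qquad G_i=H_i^\dagger .
\]
The matrices $H_i$ are diagonal, so \eqref{r1} vanishes. The vector $\sigma_\theta u_j$ is a multiple of $u_j$, and it is zero unless $c^{(j)}$ has type $\theta$. If $c^{(j)}$ has type $\theta$, then $j<\tau$, $BAu_j=u_j$ and $c^{(j+1)}=c^{(j)}+d(\theta)$. So \eqref{r2} and \eqref{r3} vanish on every $u_j$. Finally, $u_0$ represents $c^{(0)}$.
\end{proof}

\section{Laws of the Drazin inverse}\label{real}

In this section we assemble the two lemmas into one term, and then reduce the number of variables to one. Fix a machine $\M$ and an input $m$.

Terms do not contain block matrices, so a ninth variable $w$ is used to create the block structure. Put
\[
s_1=(w^Tw-I)^2+ww^T,\qquad Q=I-s_1^\dagger s_1,\qquad U=wQ .
\]
For a polynomial $f$ in the first eight variables, let $\bar f$ be obtained by replacing each variable $x$ by $QxQ$ and the constant $I$ by $Q$. Put
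\begin{align}
N&=U(Q-\bar a^T)U^T+U\sum_{f\in\Pol}\bar f^{\,T}\bar f+\bar a,\notag\\
s_2&=(I-Q)+\sum_{i=0}^3\bigl(\bar h_i-c^{(0)}_iQ\bigr)^T\bigl(\bar h_i-c^{(0)}_iQ\bigr)+(N^D)^TN^D,\label{s2}\\
\Pi&=I-s_2^\dagger s_2 .\notag
\end{align}

\begin{lemma}\label{nine}
If $\Pi\ne0$ at some real $n\times n$ matrices, then $\M$ halts on $m$ after at most $n-1$ steps. If $\M$ halts on $m$ after $\tau$ steps, then $\Pi\ne0$ at some rational matrices of size $2(\tau+1)$.
\end{lemma}

\begin{proof}
Substitute arbitrary real $n\times n$ matrices. Then $Q$ is the orthogonal projector onto $\nul(w^Tw-I)\cap\nul(w^T)$. So $w^TwQ=Q$ and $Qw=0$, which gives
\begin{equation}\label{units}
U^TU=Q,\qquad QU=0 .
\end{equation}
The summands in \eqref{s2} are positive semidefinite, so $\Pi$ is the orthogonal projector onto the intersection of their null spaces. In particular $\ran(\Pi)\subseteq\ran(Q)$, and we may assume that $Q\ne0$.

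Let the columns of $J$ be an orthonormal basis of $\ran(Q)$. Let $\mathbf X=(A,B,G_1,G_2,H_0,\dots,H_3)$ consist of the matrices $J^TxJ$, where $x$ runs over the first eight variables. Their size is at most $n$, and $\bar f=Jf(\mathbf X)J^T$ for every polynomial $f$. By \eqref{units}, the matrix $K=\begin{bmatrix}UJ&J\end{bmatrix}$ has orthonormal columns. Moreover,
\[
N=KN_0K^T,\qquad\text{where}\quad N_0=\begin{bmatrix}I-A^T&S\\0&A\end{bmatrix},\quad S=\sum_{f\in\Pol}f(\mathbf X)^Tf(\mathbf X).
\]
Hence $N^D=KN_0^DK^T$. Since $K^TJv=\begin{bmatrix}0\\v\end{bmatrix}$, Lemma \ref{gram} shows that $\ran(\Pi)$ consists exactly of the vectors $Jv$ such that
\begin{itemize}
\item $H_iv=c^{(0)}_iv$ for $i=0,1,2,3$;
\item some power of $A$ annihilates $v$;
\item $f(\mathbf X)A^jv=0$ for all $f\in\Pol$ and $j\ge0$.
\end{itemize}
The first claim now follows from Lemma \ref{machine}(i).

For the second claim, take the matrices of Lemma \ref{machine}(ii). For each of them, say $X$, substitute $\begin{bmatrix}0&0\\0&X\end{bmatrix}$ for the corresponding variable. Substitute $\begin{bmatrix}0&I\\0&0\end{bmatrix}$ for $w$. Then $Q=\begin{bmatrix}0&0\\0&I\end{bmatrix}$, and the choice $J=\begin{bmatrix}0\\I\end{bmatrix}$ recovers the given matrices. The vector that represents $c^{(0)}$ satisfies the three conditions, so $\Pi\ne0$.
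\end{proof}

The next lemma removes the transposes and all variables but one. Its dual case will be needed in Section \ref{dual}.

\begin{lemma}\label{one}
From a term $t$ in $x_1,\dots,x_r$ one can compute a term $t^\flat$ in one variable, without $T$, that has the following properties over the real matrices.
\begin{enumerate}
\item[(i)] If $t^\flat$ has a nonzero value of size $n$, then $t$ has a nonzero value of size at most $n$.
\item[(ii)] If $t$ has a nonzero value of size $n$, then $t^\flat$ has a nonzero value of size $(r+2)n$.
\end{enumerate}
If $t$ does not contain $D$, then neither does $t^\flat$, and (i) and (ii) hold over the dual matrices as well.
\end{lemma}

\begin{proof}
We treat the real and dual cases together. Let $\ell=r+2$, and let $x$ be the new variable. For $1\le i\le\ell$ put
\[
y_i=\prod_{j=i+1}^{\ell}(x-jI),\qquad F_i=y_iy_i^\dagger,\qquad P_i=F_i-F_{i-1},
\]
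where $y_\ell=I$ and $F_0=0$. Whenever they are defined, the $F_i$ are symmetric idempotents with increasing ranges. So $F_jF_i=F_i=F_iF_j$ for $i\le j$. It follows that the $P_i$ are symmetric idempotents with $P_iP_j=0$ for $i\ne j$.

The transpose of an idempotent $E$ can be written without $T$ (compare \cite{Greville}). Indeed, $E^\dagger$ exists by Lemma \ref{basic}(ii), and $E^\dagger=(E^\dagger E)(EE^\dagger)$. Transposing gives $(E^T)^\dagger=(EE^\dagger)(E^\dagger E)$, and hence
\begin{equation}\label{idem}
E^T=(EE^\dagger E^\dagger E)^\dagger .
\end{equation}
For $i<j$ put $x_{ij}=P_ixP_j$. Then $E=P_i+x_{ij}$ is idempotent. Subtracting $P_i$ from the right side of \eqref{idem} gives a term $x'_{ij}$, without $T$, whose value is $x_{ij}^T$. For $1\le i\le r$ put
\[
\xi_i=x'_{i\ell}\,x_{i,i+1}\,x_{i+1,\ell},\qquad \xi'_i=x'_{i+1,\ell}\,x'_{i,i+1}\,x_{i\ell}.
\]
These terms are defined whenever the $F_i$ are, and they satisfy $\xi'_i=\xi_i^T$ and $\xi_i=P_\ell\xi_iP_\ell$.

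Rewrite $t$ so that transposes are applied only to variables, at most once each. This changes neither its value nor the set on which it is defined. Let $t^\flat$ be the result of replacing $x_i$, $x_i^T$ and $I$ by $\xi_i$, $\xi'_i$ and $P_\ell$.

(i) Suppose that $t^\flat$ is defined and nonzero. Then $P_\ell\ne0$. Write $P_\ell=P+\epsilon P'$ with $P,P'$ real, where $P'=0$ in the real case. Idempotency gives $P'=PP'+P'P$. Hence $PP'P=0$ and $P\ne0$. Let the columns of $J_0$ be an orthonormal basis of $\ran(P)$, and put $J=P_\ell J_0$. Then
\[
J^TJ=I+\epsilon J_0^TP'J_0=I,\qquad JJ^T=P_\ell PP_\ell=P_\ell .
\]
The map $Y\mapsto JYJ^T$ is injective and sends $I$ to $P_\ell$. It preserves sums, products and transposes, and in the real case Drazin inverses.

It also preserves Moore--Penrose inverses and their existence. If $Y^\dagger$ exists, then $JY^\dagger J^T$ satisfies the four equations for $JYJ^T$. Conversely, if $G=(JYJ^T)^\dagger$ exists, then $Y(J^TGJ)Y=Y$, so $Y^\dagger$ exists by Lemma \ref{basic}(ii). By induction on the term,
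\begin{equation}\label{corner}
t^\flat(x)=J\,t(J^T\xi_1J,\dots,J^T\xi_rJ)\,J^T,
\end{equation}
and, once the $F_i$ are defined, one side is defined if and only if the other is. This proves (i).

(ii) Let $t$ be defined and nonzero at $Y_1,\dots,Y_r$. Substitute for $x$ the $\ell\times\ell$ block matrix
\[
\begin{bmatrix}
I&Y_1&&&I\\
&2I&\ddots&&\vdots\\
&&\ddots&Y_r&I\\
&&&(r+1)I&I\\
&&&&\ell I
\end{bmatrix}.
\]
Its block $(i,i)$ is $iI$, its block $(i,i+1)$ is $Y_i$ for $i\le r$, its block $(i,\ell)$ is $I$ for $i<\ell$, and its other blocks are zero.

Partition after the first $i$ blocks. The lower diagonal part of $x$ is block triangular with diagonal blocks $jI$ for $j>i$, so it is annihilated by $\prod_{j>i}(x-jI)$. On the upper diagonal part this product is invertible. Thus
\[
y_i=\begin{bmatrix}C&C'\\0&0\end{bmatrix}\qquad\text{with $C$ invertible.}
\]
By Lemma \ref{basic}(ii), applied with $\operatorname{diag}(C^{-1},0)$, the inverse $y_i^\dagger$ exists. The symmetric idempotents $F_i$ and $\operatorname{diag}(I,0)$ have the same range, so they are equal. Hence $P_i$ is the projector onto the $i$th block, and $\xi_i=\operatorname{diag}(0,\dots,0,Y_i)$. By \eqref{corner}, $t^\flat(x)$ is defined and equals $\operatorname{diag}(0,\dots,0,t(Y_1,\dots,Y_r))\ne0$.
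\end{proof}

We come to the main result.

\begin{theorem}\label{main}
For each of the following classes of terms, it is undecidable whether $t=0$ is a real law. The ring operations are allowed in all three.
\begin{enumerate}
\item[(a)] Terms in one variable that use $\dagger$ and $D$ but not $T$, and in which every occurrence of $D$ is applied to the same subterm.
\item[(b)] Terms in one variable that use $T$ and $D$ but not $\dagger$.
\item[(c)] Terms in nine variables that use $T$ and $D$ but not $\dagger$, and in which $D$ is applied to only three different subterms.
\end{enumerate}
More precisely, from a two-counter machine $\M$ and an input $m$ one can compute a term $t$ of each class such that $t=0$ is a real law if and only if $\M$ does not halt on $m$. If $\M$ halts after $\tau$ steps, then the least size at which $t$ has a nonzero value lies between $\tau+1$ and $22(\tau+1)$.
\end{theorem}

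\begin{proof}
The matrices $s_1$ and $s_2$ are symmetric, so we may write $s_1^D$ and $s_2^D$ in place of $s_1^\dagger$ and $s_2^\dagger$ in $\Pi$. This gives a term of class (c), and Lemma \ref{nine} proves the precise statement for it.

For class (a), return to $\Pi$ and replace the summand $(N^D)^TN^D$ in \eqref{s2} by $(N^D)^\dagger N^D$. Both are positive semidefinite with null space $\nul(N^D)$, so the resulting term $\Pi_1$ has the same real values as $\Pi$. In $\Pi_1$ no transpose is applied to a subterm that contains $D$. Hence all occurrences of $D$ in $\Pi_1^\flat$ have the same argument, and $\Pi_1^\flat$ is of class (a). Lemmas \ref{nine} and \ref{one}, with $r+2=11$, give the precise statement.

For class (b), replace each $s^\dagger$ in $\Pi_1^\flat$ by $(s^Ts)^Ds^T$. This does not change the real values.

In all three cases undecidability follows from Theorem \ref{minsky}.
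\end{proof}

By Theorem \ref{herrmann}, the one Drazin inverse in (a) cannot be dispensed with. Note also that the machine may be fixed once and for all. The terms then differ only in the integer coefficient $m$.

\begin{corollary}\label{complete}
In each class of Theorem \ref{main}, the real laws form a complete co-recursively enumerable set. No sound proof system with a recursively enumerable set of theorems proves all of them. No computable function of $t$ bounds the size of a smallest counterexample to $t=0$.
\end{corollary}

\begin{proof}
For a fixed size $n$, both inverses are determined by polynomial equations; for the Drazin inverse one may use the exponent $n$. So the vanishing of $t$ on all real $n\times n$ matrices is decidable by Tarski's theorem \cite{Tarski}. Running through $n=1,2,\dots$ shows that the equations which are not laws are recursively enumerable. Completeness follows from Theorems \ref{minsky} and \ref{main}. An enumeration of the laws, or a computable bound on counterexamples, would therefore yield a decision procedure.
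\end{proof}

The laws considered in \cite{KS} are already as hard as the general problem when they are applied to terms.

\begin{corollary}
For each of the equations
\[
(st)^D=t^Ds^D,\qquad (st)^D=s^Dt^D,\qquad s^D(s+t)t^D=s^D+t^D,
\]
it is undecidable whether two given terms $s,t$ satisfy it at all real matrices of all sizes.
\end{corollary}

\begin{proof}
Take $s=U\Pi$ and $t=\Pi U^T$. Since $\Pi=\Pi Q$, relations \eqref{units} give $s^2=t^2=0$, so $s^D=t^D=0$. They also show that $st=U\Pi U^T$ is idempotent and that $U^T(st)U=\Pi$. So each of the first two equations holds exactly where $\Pi=0$. For the third, take $s=I$ and $t=I-\Pi$. Its two sides are then $2I-2\Pi$ and $2I-\Pi$.
\end{proof}

A single generalized inverse can replace all three unary operations. For $A\in\R^{n\times n}$, the DMP inverse is $A^DAA^\dagger$ \cite{MT} and the core-EP inverse is $A^DA^n(A^n)^\dagger$ \cite{PM}.

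\begin{corollary}\label{dmp}
Let $A\mapsto A^\circ$ be either the DMP inverse or the core-EP inverse. It is undecidable whether an expression in one variable, formed with the ring operations and $\circ$, vanishes at all real square matrices.
\end{corollary}

\begin{proof}
For symmetric $S$ we have $S^\circ=S^\dagger$. Let $\rho(A)$ be the orthogonal projector onto $\ran(A^n)$. For the core-EP inverse, $\rho(A)=AA^\circ$. For the DMP inverse, $E=A^\circ A=A^DA$ is idempotent with range $\ran(A^n)$, and $E^\circ=EE^\dagger$. So $\rho(A)=(A^\circ A)^\circ$. It is therefore enough to carry out our construction using only $\rho$ and Moore--Penrose inverses of symmetric matrices.

Replace the last summand of \eqref{s2} by $\rho(N^T)$. It is positive semidefinite with null space $\nul(N^n)=\nul(N^D)$, so the value of $\Pi$ is unchanged. The remaining inverses are taken of the symmetric matrices $s_1$ and $s_2$. No transpose is applied to a subterm containing $\rho$, so the transposes can still be moved to the variables.

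In the proof of Lemma \ref{one}, take $F_i=\rho(y_i)$. The subspaces $\ran(y_i^n)$ increase with $i$, and for the block matrix in part (ii) they equal $\ran(y_i)$. Replace \eqref{idem} by the equivalent formula
\[
E^T=(R_2R_1R_2)^\dagger R_2R_1,\qquad R_1=\rho(E)=EE^\dagger,\quad R_2=I-\rho(I-E)=E^\dagger E,
\]
in which $R_2R_1R_2$ is symmetric. Since $\rho(JYJ^T)=J\rho(Y)J^T$, equation \eqref{corner} remains valid. The resulting expression vanishes identically if and only if $\M$ does not halt on $m$.
\end{proof}

\begin{remark}
Complex matrices, with the conjugate transpose, satisfy the same laws as real matrices. Indeed, the usual embeddings $\R^{n\times n}\subseteq\mathbb C^{n\times n}\to\R^{2n\times2n}$ preserve all the operations. So the undecidability statements of this section hold for complex matrices too.
\end{remark}

\section{Transference of laws to dual matrices}\label{dual}

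This section takes up the second question of the introduction. Every dual law is a real law. The following example shows that the converse fails.

\begin{example}\label{inf}
Consider the term
\[
z=y-y\,(y^Ty)^\dagger\,y^Ty .
\]
For a real matrix $y$ we have $\nul(y^Ty)=\nul(y)$, so $z=0$ is a real law. At $y=\epsilon I$ we have $y^Ty=0$. So $z$ is defined there, and $z=\epsilon I\ne0$.
\end{example}

We first record two positive results. The first rests on the familiar representation of a dual matrix by a real block matrix; see, for example, \cite{ZZLH}.

\begin{theorem}\label{transfer}
Let $t_1,\dots,t_l,t$ be terms without $T$ and $\dagger$, where $l\ge0$. The implication
\[
t_1=\dots=t_l=0\ \Longrightarrow\ t=0
\]
holds for real matrices of all sizes if and only if it holds for all dual matrices at which these terms are defined.
\end{theorem}

\begin{proof}
The map $\varphi(A+\epsilon B)=\begin{bmatrix}A&B\\0&A\end{bmatrix}$ is an injective unital ring homomorphism. It carries the equations of the DDGI to Drazin's equations. So $\varphi(\widehat A^D)=\varphi(\widehat A)^D$ whenever $\widehat A^D$ exists, and $\varphi$ turns a dual counterexample into a real one. Conversely, a real counterexample is also a dual one.
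\end{proof}

For instance, the antisymmetry and transitivity of the sharp order \cite{Mitra} are implications of this kind, because group invertibility of $x$ is expressed by $xx^Dx=x$. So they pass to dual matrices that have a group inverse. This gives the partial order property of the D-group order stated in \cite{KS}.

For the Moore--Penrose inverse, transference can be decided as long as existence is never in doubt.

\begin{theorem}\label{total}
There is an algorithm that decides, for a term $t$ without $D$, whether $t$ is defined at all dual matrices and, if it is, whether $t=0$ is a dual law.
\end{theorem}

\begin{proof}
Write each variable as $x^{[0]}+\epsilon x^{[1]}$ with two real variables. To each subterm $s$ assign terms $s^{[0]}$ and $s^{[1]}$ in these variables, using the rules of dual arithmetic and the formula of Theorem \ref{wang}. Wherever $s$ is defined, its value is $s^{[0]}+\epsilon s^{[1]}$.

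By Theorem \ref{wang} and induction from the innermost inverse outwards, $t$ is defined everywhere if and only if
\[
\bigl(I-s^{[0]}(s^{[0]})^\dagger\bigr)\,s^{[1]}\,\bigl(I-(s^{[0]})^\dagger s^{[0]}\bigr)=0
\]
is a real law for every subterm $s^\dagger$ of $t$. In that case $t=0$ is a dual law if and only if $t^{[0]}=0$ and $t^{[1]}=0$ are real laws. Theorem \ref{herrmann} decides all these questions.
\end{proof}

Once the DMPGI is allowed to fail to exist, no such algorithm remains.

\begin{theorem}\label{dualmain}
From a two-counter machine $\M$ and an input $m$ one can compute a term $t$ in one variable, using only the ring operations and $\dagger$, such that
\begin{enumerate}
\item[(i)] $t=0$ is a real law;
\item[(ii)] $t=0$ is a dual law if and only if $\M$ does not halt on $m$.
\end{enumerate}
Hence it is undecidable whether a real law of the Moore--Penrose inverse is a dual law.
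\end{theorem}

\begin{proof}
Take the eight variables of Section \ref{orbits} and two more, $y$ and $w$. With $z$ as in Example \ref{inf}, put
\begin{equation}\label{guard}
t_0=zw+(az-za)^\dagger+\sum_{f\in\Pol}(fz)^\dagger+\sum_{i=0}^3\bigl((h_i-c^{(0)}_iI)\,zw\bigr)^\dagger .
\end{equation}
We prove (i) and (ii) for $t_0$. By Lemma \ref{one}, they then hold for $t=t_0^\flat$.

At real matrices $z=0$, so $t_0=0$. This is (i).

Suppose that $t_0$ is defined and nonzero at some dual matrices. Let $\mathbf X=(A,B,G_1,G_2,H_0,\dots,H_3)$ be the real parts of the first eight, and let $W$ be the real part of $w$. By Lemma \ref{basic}(i), $z=\epsilon Z$ for a real matrix $Z$. Each matrix whose inverse is displayed in \eqref{guard} is therefore a multiple of $\epsilon$. These inverses exist, so the matrices are zero by Lemma \ref{basic}(iii). That is,
\[
AZ=ZA,\qquad f(\mathbf X)Z=0\ \ (f\in\Pol),\qquad H_iZW=c^{(0)}_iZW\ \ (0\le i\le3),
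\]
and $t_0=\epsilon ZW$. Let $v=ZWu$ be a nonzero column of $ZW$. Then $v$ represents $c^{(0)}$, and
\[
f(\mathbf X)A^jv=f(\mathbf X)ZA^jWu=0\qquad(f\in\Pol,\ j\ge0).
\]
By Lemma \ref{machine}(i), $\M$ halts on $m$.

Conversely, suppose that $\M$ halts on $m$. Substitute the matrices of Lemma \ref{machine}(ii) for the first eight variables. Put $y=\epsilon I$ and $w=u_0u_0^T$, where $u_0$ is the basis vector that represents $c^{(0)}$. Then $z=\epsilon I$, and every inverse in $t_0$ is taken of a zero matrix. So $t_0$ is defined and equals $\epsilon u_0u_0^T\ne0$.

This proves (ii). The last assertion follows from Theorem \ref{minsky}.
\end{proof}

\section{Conclusion}

For identities that are required to hold in every size, and that may use sums and products, we have shown the following.
\begin{itemize}
\item The real laws of the Moore--Penrose and Drazin inverses together are undecidable, even for one matrix and the Drazin inverse of one subexpression. So are the laws of the transpose and the Drazin inverse, those of the DMP inverse, and those of the core-EP inverse.
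\item It is undecidable whether a real law of the Moore--Penrose inverse holds for dual matrices whenever its inverses exist. The question is decidable for terms that are defined at all dual matrices.
\item Laws of the Drazin inverse that contain neither transposes nor Moore--Penrose inverses always pass to dual matrices, with or without equational hypotheses.
\end{itemize}
We have not settled whether the laws in sums, products and the Drazin inverse alone are decidable. Our construction needs orthogonality, both to form projectors onto null spaces and in Lemma \ref{gram}.

\begin{thebibliography}{99}

\bibitem{Amitsur} S.~A. Amitsur, Rational identities and applications to algebra and geometry, J. Algebra 3 (1966) 304--359.

\bibitem{ADV} K. Auinger, I. Dolinka, M.~V. Volkov, Matrix identities involving multiplication and transposition, J. Eur. Math. Soc. 14 (2012) 937--969.

\bibitem{BHR} K. Bernauer, C. Hofstadler, G. Regensburger, How to automatise proofs of operator statements: Moore--Penrose inverse -- a case study, arXiv:2305.09448.

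\bibitem{CM} S.~L. Campbell, C.~D. Meyer, Generalized Inverses of Linear Transformations, Pitman, 1979.

\bibitem{Cohn} P.~M. Cohn, The word problem for free fields, J. Symbolic Logic 38 (1973) 309--314; correction and addendum, 40 (1975) 69--74.

\bibitem{Freese} R. Freese, Free modular lattices, Trans. Amer. Math. Soc. 261 (1980) 81--91.

\bibitem{Greville} T.~N.~E. Greville, Solutions of the matrix equation $XAX=X$, and relations between oblique and orthogonal projectors, SIAM J. Appl. Math. 26 (1974) 828--832.

\bibitem{Herrmann} C. Herrmann, On the complexity of equational decision problems for finite height complemented and orthocomplemented modular lattices, Algebra Universalis 83 (2022), article 5. The section number refers to arXiv:1811.07846.

\bibitem{HTZ} C. Herrmann, Y. Tsukamoto, M. Ziegler, On the consistency problem for modular lattices and related structures, Internat. J. Algebra Comput. 26 (2016) 1573--1595.

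\bibitem{KT} I. Klep, M. Tressl, A model theoretic perspective on matrix rings, arXiv:1810.09024.

\bibitem{KS} A. Kumar, V. Shekhar, Dual Drazin generalized inverse for dual matrices, arXiv:2305.12658.

\bibitem{MT} S.~B. Malik, N. Thome, On a new generalized inverse for matrices of an arbitrary index, Appl. Math. Comput. 226 (2014) 575--580.

\bibitem{PM} K. Manjunatha Prasad, K.~S. Mohana, Core-EP inverse, Linear Multilinear Algebra 62 (2014) 792--802.

\bibitem{Mikhailova} I. Mikhailova, A proof of Zhil'tsov's theorem on decidability of equational theory of epigroups, Discrete Math. Theor. Comput. Sci. 17 (2016).

\bibitem{Minsky} M.~L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

\bibitem{Mitra} S.~K. Mitra, On group inverses and the sharp order, Linear Algebra Appl. 92 (1987) 17--37.

\bibitem{Tarski} A. Tarski, A Decision Method for Elementary Algebra and Geometry, 2nd ed., University of California Press, 1951.

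\bibitem{UPF} F.~E. Udwadia, E. Pennestr\`i, D. de Falco, Do all dual matrices have dual Moore--Penrose generalized inverses?, Mech. Mach. Theory 151 (2020) 103878.

\bibitem{Wang} H. Wang, Characterizations and properties of the MPDGI and DMPGI, Mech. Mach. Theory 158 (2021) 104212.

\bibitem{ZZLH} Y. Zhao, D. Zhang, Z. Li, F.~J. Hall, On the dual Drazin inverse of adjacency matrices of dual-number-weighted digraphs, arXiv:2603.08354.

\bibitem{ZZ} J. Zhong, Y. Zhang, Dual Drazin inverses of dual matrices and dual Drazin-inverse solutions of systems of linear dual equations, Filomat 37 (2023).

\end{thebibliography}

\end{document}
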